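# How many anonymous queries identify two piecewise linear additive value functions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two decision-makers answer the same matching queries, exactly but anonymously. Their additive value functions are piecewise linear on a known grid with $n$ criteria and $N$ segments. The procedure of Auriau et al. spends about two queries per segment or more. We ask how far a deterministic adaptive strategy can lower this number. If every scale extends indefinitely upwards, the optimum is within two of $\max(N-1,2n-3)$. It equals $N-1$ when $N\ge 2n+2$, so anonymity is then free. On the bounded scales of the original setting, this is impossible. With two criteria, one of them linear, identifiable pairs can require $(10N-11)/9$ queries, whereas $N$ suffice when the answers are signed.

## 1 Introduction

A matching query asks a decision-maker (DM) which change on one criterion compensates a given change on another. Suppose that her value function is additive, with increasing marginals that are linear on known segments. Each numerical answer is then a linear equation in her slopes. With $N$ segments in total, $N-1$ equations are needed, since the slopes matter only up to a common factor.

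Auriau, Belahcène, Malherbe, Mousseau and Pirlot [1] consider two DMs whose answers arrive together, without names. They describe the problem as a game between an Eliciter and an Adversary, and look for a finite winning strategy. Their procedure uses one pattern of queries for an initial pair of segments. It then uses two patterns for each further segment, one to measure the slopes and one to attribute them. This makes $2N-3$ patterns, each of one or more queries. We ask whether attribution has to be paid for.

**Example 1.** Two tenants assess flats by floor area, from 20 to 80 m² in three equal segments, and by a monthly rebate, valued linearly. The three area segments are worth $(40,150,40)$ euros to the first tenant and $(80,150,80)$ euros to the second. We will see that three queries identify both tenants if the rebate is unlimited. If it is capped at 100 euros, no number of queries does.

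The answer thus depends on the scales. They are *bounded* if they stop at the last breakpoint, as in [1], and *open* if the last segment of each criterion extends to $+\infty$. Throughout, answers are exact, strategies are deterministic and adaptive, and queries are counted in the worst case.

**Theorem 1 (bounded scales).** *If the answers are signed by their authors, $N+n-2$ queries suffice. If they are anonymous, the following holds.*

*(a) If some criterion has at least three segments, some pairs of models cannot be identified.*

*(b) With two criteria, one of which has a single segment, any strategy that identifies all identifiable pairs asks at least $(10N-11)/9$ queries on one of them.*

*(c) If every criterion has a single segment, the optimal number of queries is exactly $3n-4$.*

**Theorem 2 (open scales).** *Let $M=\max(N-1,2n-3)$. On every grid, the optimal number of anonymous queries lies between $M$ and $M+2$. It equals $2n-3$ if $N=n$, and $N-1$ if $N\ge 2n+2$.*

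On open scales with enough breakpoints, the count of [1] can therefore be halved, and no further saving is possible. On bounded scales, anonymity can cost a number of extra queries that is linear in $N$, even with two criteria.

The two main proofs rest on the following ideas.

- *For the Adversary:* he leaves undecided whether a segment is just cheap enough to be crossed by a single query. Trying to cross it wastes a query at once. Not trying leaves an attribution to be settled later.
- *For the Eliciter:* she slightly perturbs a query whose possible answers she can list. The rounded answers settle an earlier attribution, and the rounding errors give two new slopes.

Section 2 discusses earlier work and Section 3 sets up the game. Section 4 proves the lower bounds. Sections 5 and 6 give the Eliciter's patterns, which Section 7 assembles into a strategy.

## 2 Background and Related Work

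Additive value functions and their measurement by indifference judgments are classical [5]. Piecewise linear marginals are those of the UTA method [4]. Open scales are a one-sided form of the solvability assumptions of [5].

The closest work is [1], from which we take the game and the bookkeeping by possible worlds. We also use its Play Pattern 1: *given two segments of different criteria, at most two queries yield the unordered pair of ratios of their slopes.* That paper gives no lower bound on the number of queries. Its identifiability theorem is stated without restriction, but Theorem 1(a) shows that one is needed. The ratio condition required in [1, Section 5.2] fails in Example 1.

For weighted sums, the problem is closely tied to placing $n$ points on a line from distance queries. Damaschke [3] proved that $2n-3$ adaptive queries are optimal when points may coincide. The term $2n-3$ in our bounds is his. We include a proof because we must combine it with unanswerable queries. For distinct points, Mande, Morris and Mukherjee [6] place the adaptive complexity between $\lceil(9n-4)/8\rceil$ and $11n/9+O(1)$. These problems have no analogue of a query that covers several segments.

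Anonymous linear measurements also arise in mixed linear regression, where Mazumdar and Pal [7] attribute answers through additional sum and difference queries. In real phase retrieval, $2d-1$ fixed measurements are needed in dimension $d$ [2]. In both settings the measurement vectors can be arbitrary, whereas a matching query only compares two intervals.

Storing two quantities at different orders of magnitude in one real number is folklore. Here the difficulties are that no bound on the slopes is given, and that the device fails whenever the two DMs agree on the leading term.

## 3 Problem setting

There are $n\ge2$ criteria. Criterion $i$ has breakpoints $x_{i,0}<\dots<x_{i,L_i}$, which delimit $L_i$ *segments*, and $N=\sum_iL_i$. It is *linear* if $L_i=1$. A model assigns a positive slope to each segment, and proportional models are identified. We write $u(I)$ for the value gained along an interval $I$ of a scale. The unknown is the unordered pair of models of two DMs, $\alpha$ and $\beta$.

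A query specifies an interval $I$ of positive length on a criterion $i$, a point $q$ on a criterion $j\ne i$, and a direction. Each DM returns the point $y$, on that side of $q$, such that the interval between $q$ and $y$ has value $u(I)$. She returns None if the scale contains no such point. These are the queries of [1]. The Eliciter receives the multiset of the two answers. She wins when exactly one pair is compatible with all answers. A pair is *identifiable* if no other pair gives the same answers to all queries.

| Description | Notation |
|---|---|
| Upward query from $q$ on criterion $j$ | $I\to(j,q)$ |
| The same, with $q=x_{j,L_j-1}$ | $I\to j$ |
| Worth of an interval | $(u^\alpha(I),u^\beta(I))$ |
| Position of an interval | $\pi(I)=\log\big(u^\beta(I)/u^\alpha(I)\big)$ |

*Table 1: Notation. Worths and positions refer to a fixed normalization of the two models.*

**Signed answers.** Play Pattern 1 of [1] relates the first segments of all criteria in at most $2(n-1)$ queries. Treat the other segments of each criterion in increasing order. Query downwards from the top of the segment, with an interval $I$ of known value that both DMs value less than the first segment of this criterion. Both answers exist and determine the new slopes. The total is at most $N+n-2$.

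**Proof of Theorem 1(a).** Let $L_1\ge3$. Take four models that agree except on the first and third segments of criterion 1. Let the second segment have a larger value than the whole scale of any other criterion. No indifference statement can then span the second segment. Thus, for each query, the answer depends on at most one of the two varying slopes. Give these slopes the values $(1,1),(2,2)$ in one pair and $(1,2),(2,1)$ in the other. The two pairs differ and always give the same answers. ∎

**Example 2** (Ex. 1 cont.). With the capped rebate, the tenants cannot be told from the pair $(40,150,80)$, $(80,150,40)$.

## 4 Play Patterns for the Adversary

### 4.1 Counting equations and distances

**Proposition 3.** *The Adversary can force $M$ queries on open scales, and $M+n-1$ on bounded scales.*

*Proof.* The Adversary answers as the weighted sums with weights $c_i2^{h_i}$ and $c_i2^{-h_i}$, where $h\in\{0,\dots,4\}^n$ and initially $c_i=1$. The answers to a query on $i,j$ depend only on $c_i/c_j$ and $|h_i-h_j|$. For fixed $c$, vectors $h$ with different spreads $\max h-\min h$ give different pairs.

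View the queries as edges between criteria. On bounded scales, *reject* each query that joins two components of the graph of earlier queries. To do so, multiply $c$ on the component containing $I$ by a factor so large that both answers are None for every $h$. Earlier answers are unaffected. On open scales, reject nothing.

For the other queries, maintain a forest $F$. If a query joins two trees of $F$, add it to $F$. In all cases, answer according to a proper colouring $h\in\{0,1\}^n$ of $F$. This determines $|h_i-h_j|$ within a tree.

Suppose that the Eliciter has won. Then $F$ is connected. Otherwise, choose a colouring with a zero in every tree and add 3 on one tree, which changes the spread but no answer. So there were $n-1$ forest queries, all at distance 1. On bounded scales there were also $n-1$ rejections.

Next, the queries answered at distance 0 connect each colour class. Otherwise we may assume, by symmetry, that class 0 has two components. Setting $h=2$ on one of them again changes the spread but no answer. This gives $n-2$ further queries, hence at least $2n-3$ that were not rejected.

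Finally, a numerical answer of $\alpha$ is a homogeneous linear equation in her $N$ slopes, and None is a strict inequality. With fewer than $N-1$ equations, her slopes could be perturbed non-proportionally without changing any answer. So at least $N-1$ queries were not rejected. ∎

**The case $N=n$.** Give criterion 1 slope 1 for both DMs. Obtain the unordered slopes of each other criterion, with one query on open scales and at most two on bounded scales. If the DMs disagree anywhere, use one such criterion $j_0$ to name them, and let $\delta_0\neq0$ be its position.

Any other criterion $j$ has position $\pm\delta$ for a known $\delta$. A query between $j$ and $j_0$, short enough to be answered in both cases, reveals $|\pm\delta-\delta_0|$ and hence the attribution. The totals are at most $2n-3$ and $3n-4$. With Proposition 3, this proves Theorem 1(c) and the case $N=n$ of Theorem 2.

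### 4.2 Forcing a linear surplus with two criteria

We now prove Theorem 1(b). Let $L_2=1$ and $L=L_1=N-1$. Normalize both models so that the scale of criterion 2 has value 1. Measure distances within each segment of criterion 1 as fractions of its length. A pair is then described by the worths $(a_\ell,b_\ell)$ of these $L$ segments. There are two kinds of queries.

- In a *walk*, each DM moves along criterion 1, from a given point and in a given direction, until she has covered a given value $v\in(0,1]$.
- In a *measure*, each DM reports the value of an interval of criterion 1, or None if this value exceeds a given threshold, which is at most 1.

Call a segment *high* if $a_\ell,b_\ell>1$ and $a_\ell\ne b_\ell$. Call it *low* if $a_\ell=b_\ell<1$. A pair is *regular* if all segments are high or low and no two low segments are adjacent.

Regular pairs are identifiable, with at most $3L-1$ queries. First obtain every $\{a_\ell,b_\ell\}$. Then, for successive high segments $\ell,\ell'$, measure an interval that covers a small fraction $\varepsilon$ of each, together with the low segment between them if there is one. The answers differ by $\varepsilon|(a_\ell-b_\ell)+(a_{\ell'}-b_{\ell'})|$, which gives the relative attribution. It therefore suffices to prove the lower bound for an Eliciter who knows that the pair is regular.

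**The Adversary's state.** Each segment is *fresh*, *fixed*, or part of a *zone*. A zone is a block of segments with at least two *options* for its worths. The Adversary maintains the following invariant: any choice of one option per zone, with any worths on the fresh segments, is compatible with all answers so far. Every zone has an option in which all its segments are high. To *close* the zone is to fix such an option.

The non-fresh segments form *chains*. A chain starts from a *seed* and grows on two *fronts*, one in each direction. The outermost segment of a front is its *head*. A front is in one of the following states. In all states but $S_0$, its head belongs to a zone.

| State | Worth of the head |
|---|---|
| $S_0$ | Fixed and high. |
| $S_1$ | Two high options $(a,b),(a',b')$ with $ab=a'b'$ and $a+b\ne a'+b'$. The numbers $a,a'$ are both smaller than $b,b'$, or both larger. |
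| $S_2$ | Two high options $(a,b)$ and $(\theta a,\theta b)$, with $\theta<1$. |
| $S_3$ | One DM has a given value $b>1$. The other has any value above 1 except $b$. |
| $S_4$ | One low option and one high option. |

The other segments of a zone are high in every option. Closing a zone returns its front to $S_0$. A fixed low segment will always have two fixed high neighbours in its own chain.

A query that uses up no fresh segment is called *idle*. The Adversary distinguishes three cases.

**Case 1: a walk sets off into a fresh segment, or a measure overlaps one.** He makes one such segment a seed. He gives it a high worth so large that both walkers stop inside it, or that both DMs answer None to the measure.

**Case 2: a walk sets off in a head, towards an adjacent fresh segment.** Let $d>0$ be the distance to that segment, and put $r(a)=v-da$. A DM with value $a$ on the head *passes* if $r(a)>0$. If she then stops at distance $y$ inside the next segment, her value for that segment is $r(a)/y$.

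In states $S_0,S_1,S_2$, if nobody passes in some option, he fixes that option and the query is idle. Otherwise, if exactly one DM passes in some option, he fixes that option and gives her a value above 1 on the next segment. The new state is $S_3$. Otherwise both DMs pass in all options, and he chooses the two stopping distances $y,y'$ as follows.

- *From $S_0$ to $S_1$.* The two attributions give the options
$$\big(r(a)/y,\ r(b)/y'\big)\quad\text{and}\quad\big(r(a)/y',\ r(b)/y\big).$$
Their products agree, and their sums differ by $(r(a)-r(b))(1/y-1/y')$. Since $r(a)\ne r(b)$, small distinct $y,y'$ with ratio close to 1 give state $S_1$.

- *From $S_1$ to $S_2$.* We have $r(a)r(b)-r(a')r(b')=dv(a'+b'-a-b)\ne0$. Name the options so that $\theta^2=r(a)r(b)/(r(a')r(b'))<1$, with $\theta>0$. Choose small $y,y'$ with $y/y'=r(a)/(\theta r(a'))$. Then
$$\big(r(a)/y,\ r(b)/y'\big)=\theta\,\big(r(a')/y',\ r(b')/y\big).$$
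Extend the first option by the worth on the left, and the second by $\big(r(a')/y',r(b')/y\big)$. The common ratio of their coordinates has square $r(a)r(a')/(r(b)r(b'))\ne1$. So both are high.

- *From $S_2$ to $S_4$.* For small $\eta>0$, answer
$$y=\frac{r(a)}{1-\eta},\qquad y'=\frac{r(b)}{1-\eta}.\tag{1}$$
Both are below 1, since $r(a),r(b)<1$. The option $(a,b)$ extends by the low worth $(1-\eta,1-\eta)$. The other option extends by
$$(1-\eta)\left(\frac{r(\theta a)}{r(a)},\ \frac{r(\theta b)}{r(b)}\right).$$
The function $r(\theta a)/r(a)=\theta+(1-\theta)v/(v-da)$ exceeds 1 and is strictly increasing in $a$. So this worth is high for small $\eta$.

In states $S_3$ and $S_4$ he plays as follows.

- *From $S_3$ to $S_4$.* If $r(b)\le0$, he closes the zone with the free value above $b$, and the query is idle. Otherwise he keeps two options for the free value, $a=b+\varepsilon$ and $b-\varepsilon$. He takes $\varepsilon>0$ so small that $b-\varepsilon>1$ and $t=d\varepsilon/r(b)<1$, and answers (1). The first option extends by $(1-\eta,1-\eta)$. With the opposite attribution, the second extends by $(1-\eta)\big(1+t,\ 1/(1-t)\big)$, which is high for small $\eta$.

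- *From $S_4$ to $S_0$.* If nobody passes in the low option, nobody passes in the high one either. He closes the zone, and the query is idle. Otherwise he fixes the low option, in which both DMs pass, and fixes any high worth on the next segment. We call this move an *exit*.

**Case 3: any other query.** The query is idle. Let $\ell$ be the segment in which it sets off and $\ell'$ the next one, reading a measure from left to right. (A walk that leaves the scale at once is always answered None and can be ignored.) He closes any zone containing $\ell$ or $\ell'$.

No walk can cross a whole high segment, and a measure covering one returns None. So the answers depend only on $\ell$ and $\ell'$, unless $\ell'$ is a fixed low segment. In that case they depend only on $\ell'$ and its two fixed neighbours.

All these moves preserve the invariant.

**Counting the queries.** When the Eliciter stops, there is no fresh segment and no zone, since otherwise two different regular pairs remain compatible. Each non-idle query uses up one fresh segment, so there are exactly $L$ non-idle queries.

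Call a *cut* either the boundary between two chains or the right end of a low segment. Exchanging the two DMs to the right of a cut gives a regular pair. It is a different pair, because there are high segments on both sides. Some query must detect this exchange, so its answers must depend on high segments on both sides of the cut. A non-idle query depends on at most two adjacent segments of a single chain. Hence the detecting query is idle. For the cut at a low segment, it depends on that segment and both its neighbours.

A *round* consists of the segments gained by a front between two visits to $S_0$. Within a round the index of the state increases. So a round has at most four segments if it ends with a closing, and at most five if it ends with an exit. We charge:

- a round that ends with a closing to the idle query that closes it;
- a round that ends with an exit to a query detecting the cut at its low segment;
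- each seed except the leftmost to a query detecting the left boundary of its chain.

This charges $L-1$ segments to idle queries. An idle query that depends on three segments closes no zone and detects only the cut at the middle one. It is charged at most 5. Any other idle query closes at most two zones and detects at most one chain boundary. It is charged at most $4+4+1=9$. The number of queries is therefore at least
$$L+\frac{L-1}{9}=\frac{10N-11}{9}.$$
This completes the proof of Theorem 1. ∎

## 5 Play Patterns for the Eliciter

From now on the scales are open, so every upward query is answered. Normalize the last slope of criterion 1 to 1 for both DMs.

Each criterion has a *window* of consecutive segments. Initially it contains all the segments of the criterion, except that the last segment of criterion 1 is left out. The Eliciter keeps a finite list of *worlds*, one of which is true for some naming of the DMs. A world specifies the slopes outside the windows and the total worth of each window that has been *opened*. We call these quantities *known*, although they may differ between worlds. Worlds with a non-positive entry are discarded.

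We use the following terms.

- A criterion is *complete* if all its slopes are known, which happens when its opened window is a single segment. If criterion 1 is linear, it is complete from the start.
- A *gauge* is a criterion $j$ whose last slope is known. Its position $\pi(j)$ is that of its last segment.
- A *handle* of an opened, incomplete criterion is an interval with one endpoint at an end of the window and the other outside the interior of the window. Its worth is known.
- In a given world, an opened criterion is *uniform* if its window and its known segments all have the same position. Otherwise it is *mixed*.

If $I$ has worth $(A,B)$ and the last slopes of $j$ are $(a,b)$, the answers to $I\to j$, measured from the starting point, are
$$\{y,y'\}=\{A/a,\ B/b\},\qquad\text{so that}\qquad|\log(y/y')|=|\pi(I)-\pi(j)|.\tag{2}$$

A state is *unanimous* if there is a single world and all known positions are 0. The two attributions of the next answers then differ only by the names of the DMs. We always keep just one of them.

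### 5.1 Opening and peeling

To *open* a window $W$ against a gauge $j$, ask $W\to j$. By (2), each world splits into two, in which $W$ has position $\pi(j)\pm\delta$ for an observed $\delta\geq 0$. There is no split if $\delta=0$. A linear criterion $j$ can also be opened *from* a known interval $J$, by asking $J\to j$. Its position is then $\pi(J)\pm\delta$.

**Lemma 4 (peeling).** *Let $H$ be a handle of $i$, and let the slopes of $j\ne i$ above $q$ be known. A single query reveals the answers to $H\to(j,q)$ and removes one segment from the window of $i$, at an end of the window that is an endpoint of $H$. Worlds that predict other answers to $H\to(j,q)$ are deleted. Each surviving world has at most one extension if these two answers differ, and at most two if they coincide.*

*Proof.* Move that endpoint of $H$ by $\varepsilon$ into the window, and ask the resulting query. For each DM, the value of $H$ changes by $\pm\varepsilon\gamma$, where $\gamma$ is her slope on the segment entered. The worth of the window bounds $\gamma$ in each world, and there are finitely many worlds.

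The worlds predict finitely many answers to $H\to(j,q)$. By continuity, $\varepsilon$ can be chosen in advance so that each actual answer is closer to its own unperturbed value than to any other prediction. Rounding then recovers the unperturbed answers.

If the rounded answers differ, each surviving world says who gave which. The actual answers then determine the two slopes, and subtraction gives the worth of the smaller window. If they coincide, both attributions are kept. ∎

A window of $m$ segments is completed by one opening and $m-1$ peels. **A strategy made only of openings and peels therefore asks exactly $N-1$ queries.** What remains is to make it end with a single world.

**Example 3** (Ex. 1 cont.). With an unlimited rebate, opening the area criterion gives $\{230,310\}$. Removing 1% of the last segment can lower an answer by at most 3.1. The answers $\{229.6,309.2\}$ therefore attribute 40 to the first tenant and 80 to the second. One more peel completes both models.

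### 5.2 Exploiting a mixed criterion

**Lemma 5.** *(a) The handles of an incomplete mixed criterion take infinitely many positions. So do the intervals of a complete mixed criterion.*

*(b) Let $U,V$ be non-proportional marginals on an open scale, and let $S$ be a finite set of positive numbers. There is a point $q$ such that no $y$ satisfies both $U([q,y])\in S$ and $V([q,y])\in S$.*

*Proof.* (a) Some known segment, say above the window, has a position different from that of the window. Consider the handle from the bottom of the window to a point $p$ above the window. Its position is continuous in $p$. If it were constant, subtraction would give every segment above the window the position of the window, a contradiction. For a complete criterion, argue likewise with the intervals starting at the bottom of the scale.

(b) Let $x$ be the last breakpoint at which the ratio of the slopes changes. Above $x$, the slopes of $V$ are $\lambda$ times those of $U$. Just below $x$, the slopes $a$ of $U$ and $b$ of $V$ satisfy $b\ne\lambda a$. Take $q=x-\eta$ in that segment, with $\eta\max(a,b)<\min S$. An offending $y$ would lie above $x$, and so
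$$V([q,y])-\lambda U([q,y])=\eta(b-\lambda a)$$
would belong to the finite set $S-\lambda S$. This excludes only finitely many $\eta$. ∎

Call a criterion a *reference* if it is complete, mixed, and the same in all worlds. Given a reference $R$ and a handle $H$, apply (b) with $S$ the set of coordinates of the worths of $H$ in all worlds. The possible answers of $\alpha$ to $H\to(R,q)$ are then disjoint from those of $\beta$. This *reference peel* reveals the worth of $H$ and splits no world.

## 6 Propagation Patterns

Each opening can double the number of worlds, and a linear criterion has no peel of its own to undo this. The next two patterns use the peels of a criterion $i$ to settle both its own opening and those of several linear criteria. Both start from a single world.

### 6.1 Identification with a reference

**Lemma 6.** *Suppose that there is a reference $R$. Let $i$ be unopened, with a window of $m\ge2$ segments. Openings and peels can complete $i$ and any $t\le m-2$ unopened linear criteria, and end with a single world.*

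*Proof.* Open $i$ against $R$. We maintain the following invariant: there are at most two worlds, and if there are two, they differ on a known interval of $i$. The worth of any known interval is a sum or difference of worths of handles. So before each peel we can choose a handle $H$ whose worth tells the worlds apart.

The last $m-1-t\ge1$ peels are reference peels, and they leave a single world. Each of the first $t$ peels treats a linear criterion $j$, as follows.

By Lemma 5(a), choose an interval of $R$ whose position $z$ satisfies
$$2z\ne\pi_c(H)+\pi_{c'}(H)\quad\text{for all current worlds }c,c',\text{ equal or not}.\tag{3}$$
Open $j$ from this interval. The worlds become pairs $(c,\sigma)$, where $\sigma=\pm1$ determines the slopes of $j$ and $\pi(j)=z+\sigma\delta$. If $\delta=0$, take only $\sigma=1$. Now peel with $H\to j$, and let $D$ be the distance (2) given by the rounded answers.

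Suppose that $D>0$. A surviving world has an attribution $\tau=\pm1$ with
$$\pi_c(H)=z+\sigma\delta+\tau D.$$
The label $(\sigma,\tau)$ determines the worth of $H$, and hence $c$. By (3), two opposite labels cannot both survive, so there are at most two survivors. Two survivors with the same $c$ would have opposite $\sigma$, hence opposite $\tau$, which is excluded. So two survivors differ on $H$, and neither splits.

Suppose that $D=0$. Then $\sigma$ alone determines the worth of $H$, and $\pi_c(H)=z+\sigma\delta$. By (3), only one world survives. It has at most two extensions, which differ on the new segment of $i$.

In both cases the invariant holds. ∎

### 6.2 Identification without a reference

Assume now that every opened criterion other than $i$ is a uniform gauge. In this subsection, gauges are always taken among the criteria other than $i$. If all handles of $i$ and all gauges have the same position, then $i$ is uniform by Lemma 5(a). The state is then unanimous, since the last segment of criterion 1 has position 0. We use four kinds of peel.

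**Plain peel.** From a single world, peel with a handle and a gauge of different positions. If there are none, the state is unanimous and any choice will do. A single world results.

**Check peel.** Suppose that $i\ne1$ has just been opened against a gauge $s$, leaving two worlds with positions $\pi(s)\pm\delta$. The previous state was not unanimous, so some gauge $g$ has $\pi(g)\neq\pi(s)$. Peel with the window as handle and with $g$. The distances $|\pi(s)\pm\delta-\pi(g)|$ differ, so only one of the two worlds survives.

**Linear peel.** This treats an unopened linear criterion $j$, starting from a single world. If the state is unanimous, open $j$ and make a plain peel. Otherwise, choose a handle $H$ and a gauge $g$ of different positions. Open $j$ against $g$, which gives it position $\pi(g)\pm\delta$. If $i$ is mixed, use Lemma 5(a) to choose $H$ again, with position outside $\{\pi(g),\pi(g)\pm\delta\}$. Peel with $H\to j$. The distances $|\pi(H)-\pi(g)\mp\delta|$ differ if $\delta>0$, so only one world survives.

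In a check peel or a linear peel, the surviving world may itself split. This requires $i$ to have been uniform, with the same position $P$ as the answering criterion. If that criterion has last slopes $(a,b)$, the new slopes are $(\mu a,\nu b)$ or $(\nu a,\mu b)$, with $\mu\ne\nu$. The linear map
$$\Phi(A,B)=(e^{-P}B,\ e^{P}A)$$
exchanges these two possibilities and fixes every worth of position $P$. So the two worlds are images of each other under $\Phi$ on criterion $i$, and they agree elsewhere. We call this a *mirror at $P$*. In both worlds $i$ is now mixed. Some gauge has a position other than $P$, namely $s$ after a check peel and $g$ after a linear peel.

**Repair peel.** Suppose that there is a mirror at $P$ and that $i$ is incomplete. Take a gauge $g$ with $\Delta=P-\pi(g)\ne0$. Any handle has positions of the form $P+\xi$ and $P-\xi$ in the two worlds. By Lemma 5(a), choose one with $\xi\notin\{0,\pm\Delta\}$. The distances $|\Delta\pm\xi|$ are distinct and nonzero, so peeling against $g$ leaves a single world.

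> **Propagation Pattern without a reference**
>
> *Input:* an unopened criterion $i\ne1$ with $L_i\ge2$, a gauge $s$, and $t\le L_i-2$ unopened linear criteria.
>
> Open $i$ against $s$. Then spend its $L_i-1$ peels in the following order.
>
> 1. Make a check peel if the opening left two worlds.
> 2. Make a linear peel for each given linear criterion, while peels remain.
> 3. Make plain peels.
>
> If a mirror appears and a peel remains, insert a repair peel at once.

**Lemma 7.** *This pattern completes $i$ and the $t$ linear criteria, except that one of them may stay unopened when $t=L_i-2$ and $i$ is mixed. It ends with a single world or with a mirror at some $P\ne\pi(s)$. It ends with a single world if the opening left a single world.*

*Proof.* After a mirror, $i$ is mixed and no second mirror can occur. So there is at most one repair peel, and it can displace a linear peel only if $t=L_i-2$.

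A mirror stays unrepaired only if the last peel is a check peel or a linear peel. As $t\le L_i-2$, this requires a check peel to have been made. In that case $P$ is the position of the original window, which is $\pi(s)\pm\delta$ with $\delta>0$. ∎

A final mirror is removed by borrowing a peel from another criterion.

**Lemma 8.** *Suppose that the pattern ends with a mirror, and that $s$ is opened, uniform and incomplete. Then one peel of $s$ leaves a single world.*

*Proof.* The marginals on $i$ are $(U,e^PV)$ in one world and $(V,e^PU)$ in the other, with $U,V$ non-proportional. A handle $H$ of $s$ has worth $(A,e^PA')$, where $A\ne A'$ because $\pi(s)\ne P$. Choose $q$ by Lemma 5(b), with $S=\{A,A'\}$.

The answers to $H\to(i,q)$ solve $U([q,y])=A$ and $V([q,y])=A'$ in the first world. They solve $V([q,y])=A$ and $U([q,y])=A'$ in the second. These four points are distinct, so Lemma 4 leaves a single world. ∎

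## 7 General Elicitation Procedure

### 7.1 Initialization

We show that $N-1$ queries suffice in two cases. In each case we choose a criterion $s$, the *reserve*, which will save a peel for Lemma 8.

- **Case A: some criterion is linear and $N\ge2n$.** Number the criteria so that $L_1=1$ and $L_2\ge3$. Set $s=2$.
- **Case B: no criterion is linear and $N\ge2n+2$.** Number the criteria by decreasing $L_i$, so that $L_1\ge3$. Set $s=2$ if $L_2\ge3$. Otherwise $L_1\ge4$, and we set $s=1$.

### 7.2 Elicitation of all criteria

> **General strategy**
>
> Each nonlinear criterion $i$, in its turn, takes charge of as many unopened linear criteria as possible, up to $L_i-2$.
>
> 1. Treat criterion 2 by the pattern of Section 6.2, opening it against criterion 1. Let its first peel remove its last segment.
> 2. In Case B, treat criterion 1. Use Lemma 6 if there is a reference. Otherwise proceed as described below.
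> 3. Treat the other nonlinear criteria in turn. Use Lemma 6 if there is a reference. Otherwise use the pattern of Section 6.2 with gauge $s$, followed by Lemma 8 if it ends with a mirror.
>
> *Reserve rule.* When $s$ has one peel left, postpone that peel if $s$ is uniform and there is no reference. If it is still unused after Step 3, make it a reference peel if possible, and a plain peel otherwise.

We verify that the treatment of each criterion ends with a single world.

*Step 1.* The initial state is unanimous, so the opening leaves one world and Lemma 7 applies. At the first peel the handle is the whole window, so either end may be peeled. Criterion 2 thereby becomes a gauge. Its last peel is a plain peel or a repair peel, unless an earlier repair has already shown it to be mixed. So if the last peel is postponed, it is a plain peel. It is also not the first peel, because $L_2\ge3$ when $s=2$.

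*Step 2.* If there is no reference, criterion 2 is a uniform gauge. Let $(a,b)$ be its last slopes. Open the window of criterion 1 against it, with answers $y,y'$. If $a=b$ the state was unanimous, and if $y=y'$ nothing splits. Otherwise there are two worlds. Take as handle the window together with a length $w$ of the last segment. Against criterion 2, the two worlds predict
$$(y+w/a,\ y'+w/b)\quad\text{and}\quad(y'+w/a,\ y+w/b).$$
These four numbers are distinct for all but finitely many $w$. So one peel leaves a single world. This peel exists because $L_1\ge3$. All further peels are plain. If $s=1$, then $L_1\geq4$ and the last peel is among them.

*Step 3.* As long as there is no reference, every complete criterion is uniform. Moreover, the last peel of $s$ has been postponed and is still available. Indeed, declining to postpone it and spending it in Lemma 8 both leave a reference. So every opened criterion is a uniform gauge, and Lemmas 7 and 8 apply. Once a reference exists, Lemma 6 applies. The final peel of $s$, if there is one, also leaves a single world.

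It remains to check that all linear criteria are treated in Case A. Let $n_1$ be their number, so that $n_1-1$ of them are initially unopened. The nonlinear criteria offer
$$\sum_{i:\,L_i\ge2}(L_i-2)=N-2n+n_1\ge n_1$$
places. By Lemma 7, a place can be lost only when the first reference is created. So at least $n_1-1$ places remain.

The strategy thus completes every criterion and ends with a single world. It consists only of openings and peels, so it asks $N-1$ queries.

### 7.3 The remaining grids

Adding dummy breakpoints only enlarges the class of models. If some criterion is linear and $N<2n$, subdivide another criterion until Case A applies. This takes $2n-1\le M+2$ queries. If no criterion is linear and $N\in\{2n,2n+1\}$, subdivide until Case B applies. This takes $2n+1\le M+2$ queries. Together with Section 4.1, this proves Theorem 2. ∎

## Conclusion

On open scales, the value of the elicitation game of [1] is now known to within two queries on every grid. It is known exactly for weighted sums and whenever $N\ge2n+2$. In the latter case, two anonymous DMs cost no more than a single one. On bounded scales, anonymity can force a surplus that is linear in the number of segments, even for identifiable pairs.

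Three questions remain. The first is the exact value on open scales for the remaining grids with $n<N<2n+2$. The second is the right constant on bounded scales, since we do not claim that $10/9$ is optimal. The third concerns noise. Peeling relies on exact answers, and we do not know how much of the saving survives when answers have limited precision.
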